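# Learning OTA Revisited: A Short Convergence Proof for Edge Sensing, Computation, and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergence guarantee for over-the-air (OTA) federated learning (FL) on sensed data has to account for noisy samples, multiple local steps, and a distorted uplink. Karbalayghareh, Love, and Brinton obtained such a guarantee for non-convex losses. Their proof introduces a noise-free copy of each local trajectory, unrolls three recursions, and cancels a cross term to first order. This paper proves their theorem without any of these steps. We compare each gradient used by a device with the clean gradient of the same mini-batch at the broadcast model. The total discrepancy satisfies one deterministic linear inequality, and the theorem follows by squaring and telescoping. The argument covers the same stepsizes, does not need unbiased sensing perturbations, and gives a bound that is at most half of the original one.

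## I. Introduction

In federated learning (FL), devices train a common model by running stochastic gradient descent (SGD) locally and sending their updates to a server [2]. Over-the-air (OTA) aggregation lets the wireless channel add these updates, at the price of some distortion [3]. When the devices also acquire their samples through imperfect sensors, measurement noise enters every local gradient, and the objective changes as the datasets grow.

Karbalayghareh, Love, and Brinton [1, Theorem 1] collected these effects in a single bound on the average squared gradient norm. The main difficulty is that the errors interact within a round. An error in one local step moves the point at which all later gradients are evaluated. Moreover, only the clean gradients are assumed bounded, whereas the iterates are driven by the noisy ones.

The proof in [1] handles this interaction through a second, noise-free run of local SGD. One recursion compares the two runs, another bounds the drift of the clean run, and a third propagates its variance. The estimates are joined by a bias–variance decomposition and an orthogonality relation obtained by linearization. We show that one scalar inequality can replace this construction.

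### A. Related Works

The closest work is [1], from which we take the model, the learning penalty, the perturbed-gradient formulation, and the telescoping over a changing objective. Its conference version [4] proves a different bound for an ideal uplink, also using a first-order sensing approximation. Liang *et al.* [5] analyzed growing datasets with aggregation errors and unbiased stochastic gradients. Wen *et al.* [6] studied the joint effect of sensing noise and OTA distortion.

Standard analyses of local SGD control the drift either through a moment bound on the gradients actually used, as in Stich [7], or through a second-moment recursion, as in Karimireddy *et al.* [8]. Both assume unbiased stochastic gradients, which stored noisy samples need not provide for the clean loss.

Our tools come from the study of inexact gradient methods. Bertsekas and Tsitsiklis [9] treated a cycle of incremental steps as one gradient step with an error. Mishchenko *et al.* [10] bounded the deviation within an epoch by an expression containing a fraction of that same deviation. The descent inequality we use is standard; see Li *et al.* [11, Lemma 2], and Ajalloeian and Stich [12] for biased SGD. We claim none of these techniques as new, and we prove the forms that we need.

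### B. Contributions

The simplification comes from the quantity to which these tools are applied: the total distance between the noisy gradients along the local path and the clean gradients at its starting point. This choice has three consequences.

- One pathwise inequality (Lemma 1) replaces the clean trajectory and its three recursions. The mini-batch error becomes a sum of conditionally independent terms.
- The bias–variance decomposition, the linearization, and the unbiasedness assumption A6 of [1] are not needed.
- The theorem of [1] follows on its whole stepsize range, with a factor of two to spare (Theorem 1).

*Notation:* $\|\cdot\|$ is the Euclidean norm, $[k]=\{1,\dots,k\}$, and $(\cdot)^\top$ and $(\cdot)^H$ denote the transpose and conjugate transpose. Gradients are taken with respect to the model.

## II. System Model

This section recalls the parts of the model of [1] that enter the convergence bound. As there, the broadcast is received without error, and the resource decisions and channel estimates are treated as given.

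### A. Preliminaries

In round $t$, device $n\in[N]$ holds a dataset $\mathcal D_{n,t}$ of size $D_{n,t}$. Put $D_t=\sum_nD_{n,t}>0$ and $\alpha_{n,t}=D_{n,t}/D_t$. Devices without data have weight zero and are left out of all sums.

Let $f(\boldsymbol\theta,\mathbf u)$ be the loss of a model $\boldsymbol\theta\in\mathbb R^d$ on a sample $\mathbf u$. Its average over a mini-batch $\boldsymbol\xi$ of stored samples is $\widetilde F_{n,t}(\boldsymbol\theta;\boldsymbol\xi)$. Starting from the broadcast model $\boldsymbol\theta^{(1)}_{n,t}=\boldsymbol\theta_t$, the device computes

$$
\boldsymbol\theta^{(i+1)}_{n,t}=\boldsymbol\theta^{(i)}_{n,t}-\eta\nabla\widetilde F_{n,t}\big(\boldsymbol\theta^{(i)}_{n,t};\boldsymbol\xi^{(i)}_{n,t}\big),\qquad i\in[\tau]. \tag{1}
$$

Each mini-batch is a fresh uniform draw of $B$ samples from $\mathcal D_{n,t}$. The device transmits $\Delta\boldsymbol\theta_{n,t}=\boldsymbol\theta^{(\tau+1)}_{n,t}-\boldsymbol\theta_t$. We write $h\triangleq\eta\tau$ throughout.

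### B. Local Data Sensing

In round $\ell\ge1$, device $n$ adds $\overline D_{n,\ell}$ samples to its dataset. Each has the form $\mathbf u=\mathbf s(\mathbf u)+\mathbf v\in\mathbb R^{d_u}$, with clean signal $\mathbf s(\mathbf u)$ and noise $\mathbf v\sim\mathcal N(\mathbf 0,\sigma^2_{v,n,\ell}\mathbf I)$. The initial samples carry no sensing noise, in agreement with the penalty in [1, Eq. (52)].

The clean losses are

$$
F_{n,t}(\boldsymbol\theta)=\frac1{D_{n,t}}\sum_{\mathbf u\in\mathcal D_{n,t}}f(\boldsymbol\theta,\mathbf s(\mathbf u)),\qquad F_t=\sum_n\alpha_{n,t}F_{n,t},
$$

and $F_{n,t}(\boldsymbol\theta;\boldsymbol\xi)$ is the corresponding clean mini-batch average.

Let $\mathcal H_t$ be the $\sigma$-field generated by $\boldsymbol\theta_t$ and all clean and noisy samples present in round $t$. Given $\mathcal H_t$, the mini-batches that a device draws in that round are independent and uniform.

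### C. Uplink OTA Aggregation of Model Updates

The server update is

$$
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\sum_n\alpha_{n,t}\Delta\boldsymbol\theta_{n,t}+\boldsymbol\epsilon_t, \tag{2}
$$

where $\boldsymbol\epsilon_t$ is the aggregation error. Let $\mathbf w_t$ be the receive combiner and $p^u_{n,t}$ the transmit powers. Write each channel as an estimate $\widehat{\mathbf h}_{n,t}$ plus an error $\mathbf e_{n,t}$, and let $\mathbf z_t$ be the receiver noise. A generic coordinate of $\boldsymbol\epsilon_t$ is

$$
\sum_n\Big(\sqrt{p^u_{n,t}}\,\mathbf w_t^H\widehat{\mathbf h}_{n,t}-\alpha_{n,t}\Big)\Delta\theta_{n,t}
+\sum_n\sqrt{p^u_{n,t}}\,\mathbf w_t^H\mathbf e_{n,t}\,\Delta\theta_{n,t}+\mathbf w_t^H\mathbf z_t .
$$

In the normalized model of [1], the coordinates $\Delta\theta_{n,t}$ are orthonormal in mean square across devices. The vectors $\mathbf e_{n,t}$ and $\mathbf z_t$ are centered, have covariances $\sigma^2_{e,n,t}\mathbf I$ and $\sigma_z^2\mathbf I$, and are independent of each other and of the updates. The summands above are therefore orthogonal, and

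$$
\mathbb E\|\boldsymbol\epsilon_t\|^2\le\mathcal E^u_t\triangleq d\Big[\sum_n\Big|\sqrt{p^u_{n,t}}\,\mathbf w_t^H\widehat{\mathbf h}_{n,t}-\alpha_{n,t}\Big|^2+\|\mathbf w_t\|^2\Big(\sum_np^u_{n,t}\sigma^2_{e,n,t}+\sigma_z^2\Big)\Big]. \tag{3}
$$

We write an inequality to allow the server to discard the imaginary part. No other property of the uplink is used.

## III. Convergence Analysis

In this section, we show that one round is close in mean square to a gradient step on $F_t$ with stepsize $h$. The convergence bound then follows from smoothness.

### A. Preliminaries and Assumptions

**A1. Smoothness:** For every $\mathbf u$, the map $\nabla f(\cdot,\mathbf u)$ is $L$-Lipschitz.

**A2. Bounded loss:** On clean samples, $f$ takes values in $[F_{\inf},F_{\sup}]$. Put $\Delta F=F_{\sup}-F_{\inf}$.

**A3. Bounded clean gradients:** Every clean mini-batch satisfies $\|\nabla F_{n,t}(\boldsymbol\theta;\boldsymbol\xi)\|\le G$ for all $\boldsymbol\theta$.

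**A4. Mini-batch variance:** For all $n,t,i$,

$$
\mathbb E\big\|\nabla F_{n,t}(\boldsymbol\theta_t;\boldsymbol\xi^{(i)}_{n,t})-\nabla F_{n,t}(\boldsymbol\theta_t)\big\|^2\le V_{n,t}\triangleq\frac{\sigma_B^2}{B}+\frac{\sigma^2_{\rm pop}}{D_{n,t}}.
$$

**A5. Input sensitivity:** For a sample $\mathbf u$ acquired by device $n$ in round $\ell\le t$,

$$
\mathbb E\big\|\nabla f(\boldsymbol\theta_t,\mathbf u)-\nabla f(\boldsymbol\theta_t,\mathbf s(\mathbf u))\big\|^2\le c^s_n\sigma^2_{v,n,\ell}.
$$

**Remark 1.** These conditions ask for no more than [1] uses. A1–A3 are unchanged.

In [1], A4 is centered at the population gradient. That version implies ours, because the conditional mean $\nabla F_{n,t}(\boldsymbol\theta_t)$ minimizes the mean-square error given $\mathcal H_t$. Ours also follows directly from the definition of $\sigma_B^2$ in [1] as a bound on the per-sample variance about the empirical mean.

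A5 is printed in [1] with a generic $\boldsymbol\theta$ and right-hand side $c_n^s\mathbb E\|\mathbf v\|^2$. Its application in [1, Eq. (51)] involves two conventions: the feature dimension $d_u$ is absorbed into $c^s_n$, and the inequality holds at the iterates, which depend on the stored noise. We adopt both, and need the second only at $\boldsymbol\theta_t$. Under the sufficient condition offered in [1], a cross-Jacobian of norm at most $J$, our A5 holds with $c_n^s=J^2d_u$. Appendix C shows that the bound of [1] is false if either convention is dropped.

The learning penalty of [1] is $\Psi_t\triangleq2(\mathcal E^s_t+\mathcal E^c_t+\mathcal E^u_t)$, where

$$
\mathcal E^s_t\triangleq4h^2\sum_n\alpha_{n,t}S_{n,t},\qquad S_{n,t}\triangleq\frac{c^s_n}{D_{n,t}}\sum_{\ell=1}^t\overline D_{n,\ell}\,\sigma^2_{v,n,\ell}, \tag{4}
$$

$$
\mathcal E^c_t\triangleq L^2h^4G^2+3\eta^2\tau\sum_n\alpha_{n,t}V_{n,t}. \tag{5}
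$$

### B. Decomposition of the Per-Round Update Error

Fix a round $t$, which we omit from the new device-level symbols. Evaluate the clean and noisy gradients of every mini-batch at the broadcast model:

$$
\mathbf g_n^{(i)}\triangleq\nabla F_{n,t}\big(\boldsymbol\theta_t;\boldsymbol\xi^{(i)}_{n,t}\big),\qquad
\widetilde{\mathbf g}_n^{(i)}\triangleq\nabla\widetilde F_{n,t}\big(\boldsymbol\theta_t;\boldsymbol\xi^{(i)}_{n,t}\big).
$$

Write the gradient actually used in (1) as $\mathbf g_n^{(i)}+\mathbf r_n^{(i)}$, which defines the residual $\mathbf r_n^{(i)}$. The total residual, the sensing error, and the sampling error are, respectively,

$$
R_n\triangleq\eta\sum_{i=1}^\tau\|\mathbf r_n^{(i)}\|,\qquad
a_n\triangleq\eta\sum_{i=1}^\tau\|\widetilde{\mathbf g}_n^{(i)}-\mathbf g_n^{(i)}\|,\qquad
\mathbf b_n\triangleq\eta\sum_{i=1}^\tau\big(\mathbf g_n^{(i)}-\nabla F_{n,t}(\boldsymbol\theta_t)\big).
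$$

Of these, only $R_n$ involves the local trajectory. By (1) and (2), the deviation from an exact gradient step is

$$
\boldsymbol\zeta_t\triangleq\boldsymbol\theta_{t+1}-\boldsymbol\theta_t+h\nabla F_t(\boldsymbol\theta_t)
=\boldsymbol\epsilon_t-\sum_n\alpha_{n,t}\Big(\mathbf b_n+\eta\sum_{i=1}^\tau\mathbf r_n^{(i)}\Big). \tag{6}
$$

### C. Bounding the Perturbation

#### 1) Local contribution

The first lemma removes the local trajectory from the problem.

**Lemma 1 (Pathwise residual bound).** *Suppose that A1 and A3 hold and $hL\le1/2$. For every realization of the data and mini-batches,*

$$
R_n\le2a_n+Lh^2G.
$$

*Proof:* See Appendix A.

#### 2) Total perturbation power

What remains is a second-moment computation at the single point $\boldsymbol\theta_t$.

**Lemma 2 (Mean-square perturbation bound).** *If A1 and A3–A5 hold and $hL\le1/2$, then $\mathbb E\|\boldsymbol\zeta_t\|^2\le2\Psi_t$.*

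*Proof:* By (6) and Lemma 1,

$$
\|\boldsymbol\zeta_t\|\le\sum_n\alpha_{n,t}\big(2a_n+Lh^2G+\|\mathbf b_n\|+\|\boldsymbol\epsilon_t\|\big).
$$

Jensen's inequality over $n$ and the Cauchy–Schwarz inequality over the four terms give

$$
\|\boldsymbol\zeta_t\|^2\le4\sum_n\alpha_{n,t}\big(4a_n^2+L^2h^4G^2+\|\mathbf b_n\|^2+\|\boldsymbol\epsilon_t\|^2\big). \tag{7}
$$

Given $\mathcal H_t$, the $\tau$ summands of $\mathbf b_n$ are independent and centered. Hence $\mathbb E\|\mathbf b_n\|^2\le\eta^2\tau V_{n,t}$ by A4.

The ratio $a_n/h$ is at most the average of $\|\nabla f(\boldsymbol\theta_t,\mathbf u)-\nabla f(\boldsymbol\theta_t,\mathbf s(\mathbf u))\|$ over the $\tau B$ drawn samples. Each draw is uniform on $\mathcal D_{n,t}$ given $\mathcal H_t$. Hence $\mathbb E[a_n^2]\le h^2S_{n,t}$ by Jensen's inequality and A5.

Taking expectations in (7) and using (3)–(5) yields $\mathbb E\|\boldsymbol\zeta_t\|^2\le4(\mathcal E_t^s+\mathcal E_t^c+\mathcal E_t^u)=2\Psi_t$. ∎

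We can now state the main result. Let $\delta_t\triangleq\mathbb E[F_{t+1}(\boldsymbol\theta_{t+1})-F_t(\boldsymbol\theta_{t+1})]$ denote the objective drift.

**Theorem 1.** *Suppose that A1–A5 hold and $\eta\tau L\le1/2$. For every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_t(\boldsymbol\theta_t)\|^2
\le\frac{2\big(\mathbb E[F_0(\boldsymbol\theta_0)]-F_{\inf}\big)}{\eta\tau T}
+\frac{2}{\eta^2\tau^2T}\sum_{t=0}^{T-1}\Psi_t
+\frac{2}{\eta\tau T}\sum_{t=0}^{T-1}\delta_t. \tag{8}
$$

*In particular, the bound of [1, Theorem 1] holds:*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_t(\boldsymbol\theta_t)\|^2
\le\frac{4\big(\mathbb E[F_0(\boldsymbol\theta_0)]-F_{\inf}\big)}{\eta\tau T}
+\Big(\frac{4}{\eta^2\tau^2}+\frac{2L}{\eta\tau}\Big)\frac1T\sum_{t=0}^{T-1}\Psi_t
+\frac{4}{\eta\tau T}\sum_{t=0}^{T-1}\delta_t. \tag{9}
$$

*Moreover, $|\delta_t|\le\Delta F\sum_n\overline D_{n,t+1}/D_{t+1}$.*

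*Proof:* See Appendix B.

The three terms in (8) account for the initialization, the physical impairments, and the growth of the datasets. The penalty $\Psi_t$ is exactly that of [1], so the resource allocation built on it there is unaffected.

**Remark 2.** Lemma 2 is weaker by a factor of two than the first-order estimate in [1, Lemma 3]. Completing the square in the descent step, in place of Young's inequality, more than recovers this loss. That known device alone would let one drop the orthogonality argument from [1], but it would leave the clean trajectory and its three recursions. These are removed by (6) and Lemma 1.

## IV. Conclusion

This paper gave a short proof of the non-convex convergence bound for OTA-FL with sensed data. Once the reference gradients are evaluated at the broadcast model, a single linear inequality controls all error propagation within a round. The proof uses only the mean-square size of the sensing and aggregation errors, so it also covers biased gradient perturbations and the reuse of noisy samples across rounds.

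## Appendix A: Proof of Lemma 1

By (1) and A3,

$$
\|\boldsymbol\theta^{(i)}_{n,t}-\boldsymbol\theta_t\|=\eta\Big\|\sum_{j<i}\big(\mathbf g_n^{(j)}+\mathbf r_n^{(j)}\big)\Big\|\le(i-1)\eta G+R_n .
$$

By A1, applied to the noisy mini-batch,

$$
\|\mathbf r_n^{(i)}\|\le\|\widetilde{\mathbf g}_n^{(i)}-\mathbf g_n^{(i)}\|+L\|\boldsymbol\theta^{(i)}_{n,t}-\boldsymbol\theta_t\|.
$$

Insert the first bound into the second, multiply by $\eta$, and sum over $i$. Since $\sum_{i=1}^\tau(i-1)\le\tau^2/2$,

$$
R_n\le a_n+\tfrac12Lh^2G+hLR_n .
$$

The last term is at most $R_n/2$, and moving it to the left proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Put $\mathbf x=\boldsymbol\theta_{t+1}-\boldsymbol\theta_t$. The function $F_t$ is $L$-smooth and $L\le1/h$, so

$$
F_t(\boldsymbol\theta_{t+1})-F_t(\boldsymbol\theta_t)\le\nabla F_t(\boldsymbol\theta_t)^\top\mathbf x+\frac{\|\mathbf x\|^2}{2h}
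=\frac{\|\boldsymbol\zeta_t\|^2}{2h}-\frac h2\|\nabla F_t(\boldsymbol\theta_t)\|^2 .
$$

Taking expectations and using Lemma 2 and the definition of $\delta_t$, we obtain

$$
\frac h2\,\mathbb E\|\nabla F_t(\boldsymbol\theta_t)\|^2\le\mathbb E[F_t(\boldsymbol\theta_t)]-\mathbb E[F_{t+1}(\boldsymbol\theta_{t+1})]+\frac{\Psi_t}h+\delta_t .
$$

Sum over $t=0,\dots,T-1$, use $F_T\ge F_{\inf}$, and divide by $hT/2$. This proves (8).

The right-hand side of (8) is thus nonnegative, whatever the signs of the $\delta_t$. Doubling it and adding $\frac{2L}{hT}\sum_t\Psi_t\ge0$ gives (9).

Finally, let $\rho=\sum_n\overline D_{n,t+1}/D_{t+1}$. If $\rho=0$, then $\delta_t=0$. Otherwise $F_{t+1}=(1-\rho)F_t+\rho\overline F$, where $\overline F$ is the average clean loss of the new samples. By A2, $|F_{t+1}-F_t|=\rho|\overline F-F_t|\le\rho\,\Delta F$ everywhere. ∎

## Appendix C: Necessity of the Conventions in Remark 1

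This appendix is not part of the proof of Theorem 1. It shows that (9) fails if either convention on A5 is dropped. In both examples the gradient perturbation has mean exactly zero at every fixed $\boldsymbol\theta$, so A6 of [1] holds.

Take $N=2$, $\tau=B=1$, $\boldsymbol\theta_0=\mathbf 0$, and an error-free uplink with $\mathcal E_t^u=0$. Device 1 starts with one clean sample. Device 2 starts empty and senses one sample in round 1, with variance parameter $\sigma^2$ and sensitivity constant $c$. Nothing else is sensed. All clean signals are $\mathbf 0$, and

$$
f(\boldsymbol\theta,\mathbf 0)=F(\boldsymbol\theta)\triangleq-e^{-\|\boldsymbol\theta\|^2/2}.
$$

Then A2–A4 hold with $G=1$ and $V_{n,t}=0$, and $\delta_t=0$. For $t\ge1$ we have $\Psi_t=4\eta^2c\sigma^2+2L^2\eta^4$. As $T\to\infty$, the right-hand side of (9) therefore tends to a limit of at most

$$
20c\sigma^2+10L^2\eta^2. \tag{10}
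$$

From $\boldsymbol\theta_1=\mathbf 0$ onward, the algorithm is gradient descent on $\frac12\big(F+f(\cdot,\mathbf v)\big)$. In the cases below it stays on a line through the origin, where it reads $x_{t+1}=x_t-\eta\phi(x_t)$ with $\phi(0)<0$. This map is increasing because $\eta L<1$. Hence $x_t$ increases to the first positive zero $x_*$ of $\phi$, if there is one, and $\|\nabla F(\boldsymbol\theta_t)\|^2\to x_*^2e^{-x_*^2}$.

*1) The dimension must be absorbed.* Let $d_u=d$, $\sigma^2=1/d$, and $f(\boldsymbol\theta,\mathbf u)=F(\boldsymbol\theta)-\mathbf u^\top\boldsymbol\theta$. Then $L=1$, and the gradient perturbation is $-\mathbf v$. The form of A5 with right-hand side $c\,\mathbb E\|\mathbf v\|^2$ thus holds with $c=1$, even at the iterates.

Along $\mathbf v/\|\mathbf v\|$, we have $\phi(x)=xe^{-x^2/2}-\|\mathbf v\|/2$. For large $d$, the event $0.8\le\|\mathbf v\|\le1.2$ has probability at least $1/2$. On this event $\phi(1)>0$, so $x_*$ exists and $x_*^2e^{-x_*^2}=\|\mathbf v\|^2/4\ge0.16$.

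*2) A5 at deterministic models is not enough.* Let $d_u=1$, $\sigma^2=1$, $d\ge4$, and $\varepsilon=d^{-1/2}$. Choose a measurable index $j=j(|u|)\in[d]$ that is uniformly distributed when $u\sim\mathcal N(0,1)$. Writing $\theta[j]$ for the $j$th coordinate of $\boldsymbol\theta$, set

$$
f(\boldsymbol\theta,u)=F(\boldsymbol\theta)\big(1+2\operatorname{sgn}(u)(\theta[j]+\varepsilon)^2\big),\qquad\operatorname{sgn}(0)=0.
$$

With $r=\|\boldsymbol\theta\|$, the Hessian norm is at most a fixed polynomial in $r$ times $e^{-r^2/2}$. Thus A1 holds with $L$ independent of $d$. At a fixed $\boldsymbol\theta$, the gradient perturbation is odd in $v$ and has norm at most

$$
2\,|\theta[j]+\varepsilon|\,(2+r+r^2)\,e^{-r^2/2}.
$$

Since $\mathbb E(\theta[j]+\varepsilon)^2\le2(r^2+1)/d$, the inequality in A5 holds at all deterministic $\boldsymbol\theta$ with $c=O(1/d)$.

When $v>0$, which has probability $1/2$, the iterates follow the $j$th coordinate axis with

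$$
\phi(x)=e^{-x^2/2}\big[x\big((x+\varepsilon)^2-1\big)-2\varepsilon\big].
$$

This function is negative on $[0,1/2]$ and positive at $1$. Hence $x_*\in(1/2,1)$ and $x_*^2e^{-x_*^2}\ge\frac14e^{-1/4}>0.16$.

In both examples, Fatou's lemma shows that the left-hand side of (9) has lower limit at least $0.08$. The quantity (10) is below $0.08$ for large $d$ and small $\eta$, so (9) fails for large $T$. ∎

## References

[1] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Learning OTA: A unified framework for edge sensing, computation, and communication," arXiv:2610.04718, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017, pp. 1273–1282.

[3] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, vol. 19, no. 3, pp. 2022–2035, 2020.

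[4] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Distributed edge learning under imperfect data sensing," arXiv:2607.18649, 2026.

[5] Y. Liang, Q. Chen, and H. Jiang, "Federated learning with integrated sensing, communication, and computation: Frameworks and performance analysis," arXiv:2409.11240, 2024.

[6] D. Wen, S. Xie, X. Cao, Y. Cui, J. Xu, Y. Shi, and S. Cui, "Integrated sensing, communication, and computation for over-the-air federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 25, pp. 2748–2762, 2026.

[7] S. U. Stich, "Local SGD converges fast and communicates little," in *Proc. ICLR*, 2019, arXiv:1805.09767.

[8] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[9] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, vol. 10, no. 3, pp. 627–642, 2000.

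[10] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Proc. NeurIPS*, 2020, arXiv:2006.05988.

[11] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. ICML*, 2021, arXiv:2008.10898.

[12] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.
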